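# On the Size of Convexified Second Stage Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear programming equivalent of a second stage program is a linear program that has the first stage decision on its right-hand side and returns the correct optimal value for every feasible first stage decision. For binary first stage variables, an equivalent of polynomial size is known to exist whenever the optimal values are integers computable in polynomial time. We prove that this fails once the variables take three values. We give a second stage binary program with first stage set $\{-1,0,1\}^p$ that is solved by Gaussian elimination and can be convexified by parametric inequalities. For large $p$, each of its equivalents has more than $2^{p^{1/18}}$ inequalities, whatever auxiliary variables and real coefficients are used. A bound of the same form holds for a binary first stage if the technology matrix must have entries of one sign, which gives an exponential lower bound for the weak monotone linear programming gates of Oliveira and Pudlák. We also give infeasible 0-1 programs with $\nu$ variables and polynomially many constraints whose refutations by Lovász–Schrijver cuts (including semidefinite ones) and split cuts have encoding length $2^{\Omega(\nu^{1/6})}$. The refutations need not be tree-like.

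## 1. Introduction

We consider the two-stage stochastic program $\min\{c^Tx+\mathbb E_\omega[Q(\omega,x)]:x\in X\}$, where $X\subseteq\mathbb Z^p$ is finite and

$$Q(\omega,x):=\min\{g(\omega)^Ty:\ W(\omega)y\ge r(\omega)-T(\omega)x,\ y\in\mathcal Y\}$$

is finite on $X$. The set $\mathcal Y$ carries the integrality restrictions. One scenario suffices for our lower bounds, so we write $Q(x)$. A *linear programming (LP) equivalent* of the second stage is a program

$$h(x):=\min\{\bar g^Tu:\ \bar Wu\ge\bar r-\bar Tx\}\tag{1}$$

such that

(i) the data are real and do not depend on $x$,

(ii) all variables $u$ are continuous,

(iii) $h(x)=Q(x)$ for every $x\in X$.

Its *size* is the number of inequalities. Nothing is required of $h$ outside $X$.

Bansal and Mehrotra [3] ask when a second stage can be replaced by a linear program. Using disjunctive programming, they show that this is possible when the first stage set is super-facial, so that each of its points is a vertex of its convex hull. Pure binary sets are the main example. They also show that parametric inequalities can fail at other points. Every tight second stage formulation in their sense gives an LP equivalent. Compact formulations are known for several structured models [2], and related convexity results hold on residue classes of a general integer first stage [10, 22].

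A compact LP equivalent with rational data requires two things. The function $Q$ must extend to a convex function, and it must be easy to evaluate. For a binary first stage the first condition is automatic and the second is sufficient [31, 32]. We show that for $X=\{-1,0,1\}^p$ the two conditions together are not sufficient, even if an additive error below $1/4$ is allowed for a 0-1 valued $Q$ (Theorem 1).

Lower bounds on extension complexity, such as [11], do not decide this question. They concern a prescribed polytope, whereas (1) may take any values between the points of $X$. The closest model is the monotone linear program of Oliveira and Pudlák [25]. Their weak gates simulate both monotone circuits and real monotone span programs, and they left superpolynomial lower bounds open; see also Hrubeš [18]. Exponential bounds are known for each of the two simulated models separately [13, 26]. We prove one for weak gates (Theorem 2).

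The algorithms in [3] also add cuts in succession. Exponential lower bounds are known for derivations by Gomory–Chvátal cuts [27], and by lift-and-project cuts and split cuts [8, 9]. For the cuts of Lovász and Schrijver [23], they are known for static and tree-like proofs [19]. The case in which derived inequalities may be reused goes back to [28, 16] and, to our knowledge, has remained open. We prove an exponential bound on the encoding length of such proofs, with all of these cuts allowed together (Theorem 4).

These results follow from one statement (Theorem 3). We construct a positive integer matrix $M$ such that $M-\varepsilon$ has exponential nonnegative rank for *every* $\varepsilon>0$. Earlier bounds for matrices of this kind [7, 21], and their recent semidefinite counterparts [20], concern gaps $\varepsilon$ that are not too small. An LP equivalent may have arbitrarily large dual multipliers, and these make $\varepsilon$ arbitrarily small.

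Our proof uses the parity pseudo-distribution of Grigoriev [15], decompositions into spread distributions [14, 21], and Razborov's rank method [29] in the form developed in [30, 26]. The new step is to delete the parts of a factorization that the pseudo-distribution regards as impossible, and to rescale what remains by a fixed point argument. The rank method controls the deleted parts regardless of their magnitude.

**Organization of this paper:** Section 2 presents the second stage program and states the bounds for LP equivalents. Section 3 collects the background. Section 4 proves the bound on nonnegative rank and deduces Theorems 1 and 2. Section 5 treats cuts added in succession, and Section 6 concludes.

## 2. Size of linear programming equivalents

### 2.1 Binary first stage

The following observation is well known [31, 32].

**Proposition 1.** *Let $X\subseteq\{0,1\}^p$. If the binary digits of $Q:X\to\mathbb Z_+$ are computed by a Boolean circuit with $s$ gates, then $Q$ has an LP equivalent of size $O(p+s)$.*

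**Proof.** Use one variable per gate and set the inputs equal to $x$. Model a negation by $u_k=1-u_i$, and a conjunction by $u_k\ge0$, $u_k\ge u_i+u_j-1$, $u_k\le u_i$, $u_k\le u_j$. For binary $x$, the only solution is the computation of the circuit. The objective is the sum of the output digits weighted by powers of two. ∎

### 2.2 Three-valued first stage

**Example 1.** Let $\mathcal T$ be the set of three-element subsets of $[N]:=\{1,\dots,N\}$, let $p=|\mathcal T|$, and let $X=\{-1,0,1\}^{\mathcal T}$. Define

$$\begin{aligned}Q(x):=\min\ &\theta\\ \text{s.t. }&\textstyle\sum_{i\in j}y_i=2y'_j+y''_j, && j\in\mathcal T,\\ &-1-\theta\le x_j-1+2y''_j\le1+\theta, && j\in\mathcal T,\\ &y,\ y',\ y'',\ \theta\text{ binary}.\end{aligned}$$

With $\xi_i=(-1)^{y_i}$ we have $\prod_{i\in j}\xi_i=1-2y''_j$. Call $x$ *consistent* if the equations $\prod_{i\in j}\xi_i=x_j$, for all $j$ with $x_j\ne0$, have a solution $\xi\in\{\pm1\}^N$. Then $Q(x)=0$ if $x$ is consistent and $Q(x)=1$ otherwise. Gaussian elimination modulo 2 therefore solves the second stage.

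This second stage has an LP equivalent. Minimize $\theta\ge0$ subject to the parametric inequalities

$$\theta\ge1-\sum_{j:\hat x_j\ne0}(1-\hat x_jx_j)\qquad\text{for all inconsistent }\hat x\in X.$$

For $x\in X$, the right-hand side is 1 if $x$ agrees with $\hat x$ on the support of $\hat x$, in which case $x$ is inconsistent. Otherwise it is at most 0.

**Theorem 1.** *Let $N$ be sufficiently large. If a program (1) satisfies $|h(x)-Q(x)|<1/4$ for all $x\in X$ in Example 1, then its size exceeds $2^{N^{1/6}}\ge2^{p^{1/18}}$.*

Now give each of the $2p$ equations $\prod_{i\in j}\xi_i=\pm1$ its own binary first stage variable. Call $x\in\{0,1\}^{2p}$ consistent if the equations it selects have a common solution. By Proposition 1, the indicator of inconsistency has an LP equivalent of polynomial size. This indicator is nondecreasing in $x$, but no small equivalent can show this through the signs of $\bar T$.

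**Theorem 2.** *Let $N$ be sufficiently large, and let (1) have a finite value on $\{0,1\}^{2p}$. Suppose that one of the following holds:*

*(a) $\bar T\le0$, and $h(x)>h(x')$ whenever $x$ is inconsistent and $x'$ is consistent;*

*(b) $\bar T\ge0$, and $h(x)<h(x')$ whenever $x$ is inconsistent and $x'$ is consistent.*

*Then the size of (1) exceeds $2^{N^{1/6}}$.*

**Remark 1.** A weak gate in [25] is a linear program whose input appears monotonically, either only on the right-hand side or only in the objective. Up to duality and a change of sign, these are cases (a) and (b). Theorem 2 does not cover gates whose input appears in both places.

## 3. Background on nonnegative rank and parity systems

A *nonnegative product* is a matrix $f(\alpha)g(\xi)$ with $f,g\ge0$, where $\alpha$ indexes rows and $\xi$ indexes columns. The nonnegative rank of a matrix is the least number of nonnegative products that sum to it [32]. In Sections 3–5, matrices indexed by $(\alpha,\xi)$ are multiplied entrywise, and a scalar stands for a constant matrix. Expectations and norms refer to uniform distributions unless stated otherwise. We write $\chi_S(z)=\prod_{i\in S}z_i$.

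Besides LP duality and Brouwer's theorem, we use three published results.

* **Expanders [5].** There is $c_0>0$ such that, on every sufficiently large vertex set $V$ of even size, some simple cubic graph satisfies $|\partial A|\ge c_0|A|$ whenever $|A|\le|V|/2$. Here $\partial A$ is the set of edges leaving $A$.
* **Hypercontractivity [6].** A polynomial $P$ of degree $k$ on a cube $\{\pm1\}^\ell$ satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$.
* **Hoffman's bound [17].** For a fixed matrix $A$, the polyhedron $\{u:Au\le b\}$ is a Lipschitz function of $b$ in the Hausdorff distance, on the set of $b$ for which it is nonempty.

Fix such a graph with edge set $[n]$, and signs $\sigma_v$, $v\in V$, with product $-1$. The equations

$$\chi_{\partial v}(z)=\sigma_v,\qquad v\in V,\tag{2}$$

have no solution $z\in\{\pm1\}^n$, because their left-hand sides multiply to 1. Put

$$\Delta=\lfloor c_0|V|/4\rfloor,\qquad d=\lfloor\Delta/10\rfloor,\qquad m=n^5,\qquad\kappa=n^4.$$

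Thus $d=\Theta(n)$. Throughout, $n$ is sufficiently large.

The next lemma is Grigoriev's construction [15]. For a function $D$ on $\{\pm1\}^n$ and disjoint $I,S\subseteq[n]$, let $D_{I,S}(z_I)=\mathbb E[D\chi_S\mid z_I]$ and $D_I=D_{I,\emptyset}$. Fourier expansion in the coordinates outside $I$ gives

$$D(z)=\sum_{S\subseteq[n]\setminus I}D_{I,S}(z_I)\chi_S(z).\tag{3}$$

**Lemma 1.** *There is a function $D$ with $\mathbb ED=1$ and $|D|\le2^n$ such that:*

*(a) if $|I|\le\Delta$, the values of $D_I$ lie in $\{0\}\cup[1,2^{|I|}]$;*

*(b) $D_{\partial v}$ vanishes wherever equation $v$ of (2) is violated;*

*(c) if $|I|\le d$, then $|D_{I,S}|\le2^d$, and $|D_{I,S}|\le D_I$ when $|S|\le\Delta-d$.*

**Proof.** Let $\mathcal A$ consist of the sets $A\subseteq V$ with $|A|\le|V|/2$ and $|\partial A|\le\Delta$. By expansion, each has $|A|\le|V|/4$. The symmetric difference of two members therefore has at most $|V|/2$ vertices, and so distinct members have distinct boundaries. Put

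$$D=\sum_{A\in\mathcal A}\sigma_A\chi_{\partial A},\qquad\sigma_A=\prod_{v\in A}\sigma_v.$$

All Fourier coefficients of $D$ lie in $\{0,\pm1\}$, and the constant one is 1. Hence $\mathbb ED=1$, $|D|\le2^n$ and $|D_{I,S}|\le2^{|I|}$.

For $|I|\le\Delta$, the sets $A\in\mathcal A$ with $\partial A\subseteq I$ form a group under symmetric difference. The value $D_I(z_I)$ is the sum over this group of the character $A\mapsto\sigma_A\chi_{\partial A}(z)$. It equals the order of the group if the character is trivial, and 0 otherwise. This proves (a), and $A=\{v\}$ gives (b).

Finally, if $|I\cup S|\le\Delta$, then $D_{I\cup S}\ge0$, and so $|D_{I,S}|=|\mathbb E[D_{I\cup S}\chi_S\mid z_I]|\le D_I$. ∎

We now make $m$ copies of each variable. Rows are indexed by $\alpha\in[m]^n$, which selects one copy of each variable. Columns are indexed by $\xi\in\{\pm1\}^{n\times m}$, which assigns values to all copies. Define $z=z(\alpha,\xi)$ by $z_i=\xi_{i,\alpha_i}$. Every function of $z$, including $D$, thereby becomes a matrix. Let

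$$M(\alpha,\xi):=\text{the number of equations in (2) violated by }z(\alpha,\xi).$$

Then $1\le M\le n$.

## 4. A bound on nonnegative rank that is independent of the gap

**Theorem 3.** *Let $n$ be sufficiently large. For every $\varepsilon>0$, every identity*

$$M(\alpha,\xi)=\varepsilon+\sum_{k=1}^rf_k(\alpha)g_k(\xi),\qquad f_k,g_k\ge0,\tag{4}$$

*has $r>n^{d/2}$.*

From a short identity (4), we will construct a matrix $U$ with two representations. One forces $\mathbb E[DU]\ge\frac12-o(1)$, and the other forces $\mathbb E[DU]=o(1)$.

### 4.1 Splitting and rescaling a factorization

A *label* is a pair $(I,\tau)$ with $I\subseteq[n]$, $|I|\le d$ and $\tau\in[m]^I$. There are at most $2^nm^d$ labels. Let $C(I,\tau)$ be the polyhedral cone of functions $\varphi:[m]^n\to\mathbb R_+$ that vanish unless $\alpha_I=\tau$ and satisfy

$$\sum_{\alpha:\,\alpha_S=\tau'}\varphi(\alpha)\le\kappa^{-|S|}\sum_\alpha\varphi(\alpha)\qquad\text{for all }S\subseteq[n]\setminus I,\ \tau'\in[m]^S.\tag{5}$$

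Write $\xi_\tau=(\xi_{i,\tau_i})_{i\in I}$, so that $z_I=\xi_\tau$ on the support of $\varphi$. We use three kinds of matrices.

* A *regular term* is a nonnegative product $\varphi(\alpha)\psi(\xi)$ such that, for some label, $\varphi\in C(I,\tau)$ and $\psi$ vanishes unless $D_I(\xi_\tau)\ge1$.
* A *thin term* is a nonnegative product that vanishes outside a fraction $n^{-d}$ of the rows.
* A *null term* is a matrix $f(\alpha)g(\xi)\beta(z_I)$ with $|I|\le d$ and $\beta D_I\equiv0$. Here $f$ and $g$ are arbitrary real functions.

Each kind is preserved under multiplication by a positive function of $\xi$.

**Lemma 2.** *Every $F:[m]^n\to\mathbb R_+$ can be written as $F=F^\circ+\sum_{(I,\tau)}\varphi_{I,\tau}$, where $\varphi_{I,\tau}\in C(I,\tau)$ and $F^\circ\ge0$ vanishes outside a fraction $n^{-d}$ of the rows. All summands can be chosen to depend continuously on $F$.*

**Proof.** Maximize $\sum_{(I,\tau)}\mathbb E\varphi_{I,\tau}$ subject to $\varphi_{I,\tau}\in C(I,\tau)$ and $\sum\varphi_{I,\tau}\le F$. This is a feasible and bounded linear program with right-hand side $F$. By Hoffman's bound its value is continuous in $F$. A second application shows that its optimal face is continuous in $F$. Hence the optimal solution of least Euclidean norm is continuous, and we choose it.

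Let $Z$ be the support of the remainder $F^\circ$, and suppose that $|Z|>n^{-d}m^n$. Among all $I\subseteq[n]$ and $\tau\in[m]^I$, choose a pair maximizing $\kappa^{|I|}|Z_{I,\tau}|$, where $Z_{I,\tau}=\{\alpha\in Z:\alpha_I=\tau\}$. Comparison with $I=\emptyset$ gives $\kappa^{|I|}m^{n-|I|}\ge|Z|$, so $|I|<d$. By maximality, the indicator of $Z_{I,\tau}$ satisfies (5). Adding a small positive multiple of it to $\varphi_{I,\tau}$ contradicts optimality. ∎

For $F(\alpha)\ge0$ and $g(\xi)\ge0$, define

$$[F,g]:=F^\circ(\alpha)g(\xi)+\sum_{(I,\tau)}\varphi_{I,\tau}(\alpha)\,g(\xi)\,\mathbf 1\{D_I(\xi_\tau)\ge1\}.$$

This matrix consists of one thin term and at most $2^nm^d$ regular terms. It is continuous in $F$ and satisfies $0\le[F,g]\le Fg$. By Lemma 1(a),

$$Fg-[F,g]=\sum_{(I,\tau)}\varphi_{I,\tau}(\alpha)\,g(\xi)\,\mathbf 1\{D_I(z_I)=0\},\tag{6}$$

which is a sum of null terms.

**Lemma 3.** *Suppose that (4) holds with $r\le n^{d/2}$, and let $L=2^{n+3}m^{1.1d}$. There is a matrix $U\ge0$ such that:*

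*(a) all row means and column means of $U$ are at most 1, and $\mathbb EU\ge1/2$;*

*(b) $U$ is a sum of at most $L$ regular and thin terms, of which at most $r+1$ are thin;*

*(c) $U$ is a sum of at most $L$ null terms.*

**Proof.** We adapt the fixed point approach to matrix scaling [24] to a matrix that itself depends on the scaling. Let $\mathcal W$ be the compact convex set of functions $w(\alpha)$ with $\mathbb Ew=1$ and $(\varepsilon/n)^2\le w\le(n/\varepsilon)^2$. For $w\in\mathcal W$, put

$$U_w=\varepsilon w+\sum_{k=1}^r[wf_k,g_k],\qquad c_w(\xi)=\mathbb E_\alpha U_w,\qquad b_w(\alpha)=\mathbb E_\xi[U_w/c_w].$$

We have $\varepsilon w\le U_w\le wM\le nw$. Thus $\varepsilon\le c_w\le n$ and $\varepsilon/n\le b_w/w\le n/\varepsilon$. It follows that

$$w\longmapsto\frac{w/b_w}{\mathbb E[w/b_w]}$$

maps $\mathcal W$ continuously into itself. Let $w$ be a fixed point. Then $b_w$ is constant, and the constant is 1 because $\mathbb Eb_w=1$. All row means and column means of $U_w/c_w$ therefore equal 1.

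It remains to treat the summand $\varepsilon w/c_w$. Let $\lambda$ be its mean. Its row means are $\lambda w(\alpha)\le1$.

If $\lambda\ge1/2$, then $w\le2$, so $w$ satisfies (5) with $I=\emptyset$. Since $D_\emptyset=1$, the summand is regular, and we take $U=U_w/c_w$. If $\lambda<1/2$, we obtain $U$ from $U_w/c_w$ by replacing the summand with $[\varepsilon w,1/c_w]$. This lowers the mean by less than $1/2$ and increases no entry.

In both cases (a) holds. The number of regular and thin terms is at most $(r+1)(2^nm^d+1)\le L/2$, which gives (b). By Lemma 1(b), $wM/c_w$ is a sum of $|V|\le n$ null terms. By (4) and (6), it differs from $U$ by at most $L/2$ null terms. This gives (c). ∎

The number $\varepsilon$ plays no further role.

### 4.2 Two estimates

**Lemma 4.** *Let $q=n^{3/2}$. If $B$ is a regular term with column means at most 1 and $\mathbb EB\ge2^{-q}$, then $\mathbb E[DB]\ge(1-o(1))\,\mathbb EB$, uniformly in $B$.*

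**Proof.** Write $B=\lambda\varphi\psi$ with $\lambda=\mathbb EB$ and $\mathbb E\varphi=\mathbb E\psi=1$. Let $(I,\tau)$ be its label. The bound on column means gives $\psi\le2^q$. For $S\subseteq[n]\setminus I$, put

$$P_S(\xi)=\mathbb E_\alpha\Big[\varphi(\alpha)\prod_{i\in S}\xi_{i,\alpha_i}\Big].$$

This polynomial has degree $|S|$. Its coefficients form a probability distribution, and by (5) each is at most $\kappa^{-|S|}$. Hence $\|P_S\|_2\le\kappa^{-|S|/2}$.

On the support of $\psi$ we have $D_I(\xi_\tau)\ge1$. Since $\Delta-d\ge d$, Lemma 1(c) gives $|D_{I,S}|\le2^{|S|}D_I$ there, for every $S$. Put $\mu=\mathbb E[\psi D_I(\xi_\tau)]\ge1$ and $\psi'=\psi D_I(\xi_\tau)/\mu$. Then $\psi'$ is a probability density bounded by $2^{q+d}\le4^q$. By Jensen's inequality and hypercontractivity,

$$\mathbb E[\psi'|P_S|]\le\big(\mathbb E[\psi'|P_S|^q]\big)^{1/q}\le4\|P_S\|_q\le4(q/\kappa)^{|S|/2}=4n^{-5|S|/4}.$$

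Expansion (3) now gives

$$\mathbb E[D\varphi\psi]\ge\mu\Big(1-\sum_{S\ne\emptyset}2^{|S|}\,\mathbb E[\psi'|P_S|]\Big)\ge\mu\Big(1-4\big((1+2n^{-5/4})^n-1\big)\Big)\ge1-o(1).\qquad∎$$

The next estimate depends only on the number of null terms and the norm of their sum. The individual terms may be arbitrarily large. Multiplying by the full parity to lower the degree follows [30, 26].

**Lemma 5.** *If $U$ is a sum of at most $L$ null terms, then*

$$|\mathbb E[DU]|\le2^n\big(L\,2^nm^{d-\Delta}\big)^{1/2}\,\|U\|_2.$$

**Proof.** Consider one null term $fg\beta$. By Lemma 1(c), $\beta D_{I,S}=0$ whenever $|S|\le\Delta-d$. By (3), $\beta D\chi_{[n]}$ is therefore a polynomial in $z$ of degree less than $n-\Delta+d$.

As $\alpha$ varies, a monomial $\chi_S(z(\alpha,\xi))$ ranges over $m^{|S|}$ functions of $\xi$. Hence the rows of $fg\beta D\chi_{[n]}$ span a space of dimension at most $2^nm^{n-\Delta+d}$. Summing over the null terms, the rows $B_\alpha$ of $B:=UD\chi_{[n]}$ lie in a space $H$ with $\dim H\le L2^nm^{n-\Delta+d}$.

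Let $\Pi$ be the orthogonal projection onto $H$. The $m^n$ functions $e_\alpha(\xi)=\prod_{i=1}^n\xi_{i,\alpha_i}$ are orthonormal, so $\sum_\alpha\|\Pi e_\alpha\|_2^2\le\dim H$. Therefore

$$|\mathbb E[DU]|=|\mathbb E_\alpha\langle\Pi e_\alpha,B_\alpha\rangle|\le(\dim H/m^n)^{1/2}\|B\|_2.$$

Finally, $\|B\|_2\le2^n\|U\|_2$. ∎

**Proof of Theorem 3.** Suppose that $r\le n^{d/2}$, and take $U$ from Lemma 3. Each term in Lemma 3(b) has row means and column means at most 1.

The thin terms have total mean at most $(r+1)n^{-d}$. The regular terms of mean less than $2^{-q}$ have total mean at most $L2^{-q}$. Both bounds are $o(2^{-n})$, and $|D|\le2^n$. Applying Lemma 4 to the other terms gives

$$\mathbb E[DU]\ge\tfrac12-o(1).$$

On the other hand, each term $\varphi\psi$ in Lemma 3(b) satisfies

$$\|\varphi\psi\|_2^2\le(\max\varphi\cdot\mathbb E\psi)(\max\psi\cdot\mathbb E\varphi)\le1.$$

Thus $\|U\|_2\le L$. Since $\Delta-d\ge9d$, Lemmas 3(c) and 5 give

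$$|\mathbb E[DU]|\le2^{3n/2}L^{3/2}m^{-4.5d}\le2^{3n+5}m^{-2.85d}=o(1).$$

None of the error terms depends on $\varepsilon$, so the two bounds contradict each other for large $n$. ∎

### 4.3 Lower bounds for linear programming equivalents

Given $N$, let $n$ be the largest multiple of 3 with $n^6\le N$. Identify $[n]\times[m]$ with a subset of $[N]$, and extend each $\xi$ by the value 1 elsewhere. A *copy* of equation $v$ is a triple $j=\{(i,\tau_i):i\in\partial v\}$. For such a triple, put $\sigma_j=\sigma_v$ and

$$R_j(\alpha,\xi)=\mathbf 1\{\alpha_{\partial v}=\tau\}\cdot\mathbf 1\Big\{\prod_{i\in\partial v}\xi_{i,\tau_i}\ne\sigma_v\Big\}.$$

There are at most $p$ copies, and $M=\sum_jR_j$. We say that $\alpha$ *selects* $j$ if $\alpha_{\partial v}=\tau$.

**Corollary 1.** *Suppose that $\sum_jc_jR_j=\gamma+B$, where $\gamma>0$, $B\ge0$, and each $c_j$ is a real function of $\alpha$ alone or of $\xi$ alone. Then $B$ has nonnegative rank greater than $n^{d/2}-p$.*

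**Proof.** Choose $\Lambda>\max|c_j|$. Then $\Lambda M=\gamma+B+\sum_j(\Lambda-c_j)R_j$, and each summand of the last sum is a nonnegative product. Apply Theorem 3 with $\varepsilon=\gamma/\Lambda$. ∎

Let (1) have size $r$. If $\pi$ is dual optimal at $x$ and $u'$ is primal optimal at $x'$, then $s=-\bar T^T\pi$ satisfies

$$h(x')-h(x)-s^T(x'-x)=\pi^T(\bar Wu'-\bar r+\bar Tx').\tag{7}$$

Fix one optimal primal-dual pair at each point. As in [32], the right-hand side is then a sum of $r$ nonnegative products in $(x,x')$.

**Proof of Theorem 1.** Let $\eta=\max_X|h-Q|<1/4$. Let $J_\alpha$ be the set of copies selected by $\alpha$. Define $x^\alpha_j=\sigma_j$ for $j\in J_\alpha$, and $x^\alpha_j=0$ otherwise. This point is inconsistent. Define the consistent point $x^\xi$ by $x^\xi_j=\prod_{i\in j}\xi_i$ for all $j\in\mathcal T$.

Let $s=s(\alpha)$ be the vector in (7) at $x^\alpha$. Apply (7) to the point $x'\in X$ obtained from $x^\alpha$ by replacing each zero coordinate with the sign of $s_j$. This gives $h(x^\alpha)+\sum_{j\notin J_\alpha}|s_j|\le1+\eta$. Consequently

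$$A(\alpha):=h(x^\alpha)-\sum_{j\notin J_\alpha}|s_j|\ge2h(x^\alpha)-1-\eta\ge1-3\eta.$$

This is the step that uses the third value: a zero coordinate can move in both directions within $X$.

Let $B_0(\alpha,\xi)$ be the value of (7) at $(x^\alpha,x^\xi)$. For $j\in J_\alpha$ we have $x_j^\xi-x_j^\alpha=-2\sigma_jR_j$. Rearranging (7) gives

$$\sum_{\text{copies }j}2\sigma_js_jR_j=(1-4\eta)+B_0+\big[A(\alpha)-1+3\eta\big]+\big[\eta-h(x^\xi)\big]+\sum_{j\notin J_\alpha}\big(|s_j|+s_jx^\xi_j\big).$$

Both brackets are nonnegative products. Also $|s_j|+s_jx_j^\xi=s_j^+(1+x_j^\xi)+s_j^-(1-x_j^\xi)$, so the last sum has nonnegative rank at most $2p$. Corollary 1 yields $r>n^{d/2}-3p-2$. Since $n\ge N^{1/6}-3$ and $d=\Theta(n)$, this exceeds $2^{N^{1/6}}$ for large $N$. ∎

**Proof of Theorem 2.** Let $x^\alpha\in\{0,1\}^{2p}$ indicate the copies selected by $\alpha$, each with right-hand side $\sigma_j$. Let $x^\xi$ indicate all equations satisfied by $\xi$. Apply (7) with $(x,x')=(x^\alpha,x^\xi)$ in case (a), and in the opposite order in case (b). In both cases

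$$c^T(x^\alpha-x^\xi)=|h(x^\alpha)-h(x^\xi)|+B_0,$$

where $c\ge0$ depends on only one of $\alpha,\xi$, and $B_0$ has nonnegative rank at most $r$.

The two finite sets of values of $h$ are strictly separated. The absolute value is therefore the sum of a constant $\gamma>0$, a nonnegative function of $\alpha$ and a nonnegative function of $\xi$. For each coordinate $e$,

$$x^\alpha_e-x^\xi_e=x^\alpha_e(1-x^\xi_e)-(1-x^\alpha_e)x^\xi_e.$$

The first product is either zero or one of the matrices $R_j$. Move the second, with its coefficient $c_e$, to the right-hand side. Corollary 1 again gives $r>n^{d/2}-3p-2$. ∎

## 5. Cuts added in succession

### 5.1 A common rule for Lovász–Schrijver and split cuts

Consider linear inequalities with integer coefficients in 0-1 variables. A *refutation* is a sequence of affine forms $t_1,\dots,t_k$ with integer coefficients, ending in $t_k=-1$. Each line $t_j\ge0$ is either an *axiom* (a given inequality, a variable bound, or $1\ge0$), or is justified by an identity

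$$t_j=\sum_lc_l\,a_lb_l,\qquad c_l\in\mathbb Q_+,\tag{8}$$

that holds at all 0-1 points. In each product, either both factors belong to $\{t_1,\dots,t_{j-1},-t_j\}$, or the product is $s^2$ or $s(s+1)$ for an affine form $s$ with integer coefficients. The rule is sound: if the earlier lines hold and $t_j<0$, the right-hand side is nonnegative. Lines may be reused freely. The *encoding length* is the total number of bits in the lines, the forms $s$ and the multipliers.

A Lovász–Schrijver cut uses products of an earlier line with a variable bound, and its semidefinite version also uses squares [23]. Thus (8) covers the proof systems LS and LS$_+$ of [16], with coefficients written in binary, up to a polynomial change in length. In particular, it covers lift-and-project cuts [1].

It also covers split cuts, and hence Gomory–Chvátal cuts. A split cut that is not a linear consequence of earlier lines can be written as $t=p_1+\gamma_1s=p_2-\gamma_2(s+1)$, where $\gamma_1,\gamma_2>0$ and $p_1,p_2$ are nonnegative combinations of earlier lines. Expanding gives

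$$\gamma_1\gamma_2\,t=(\gamma_1+\gamma_2)\big(\gamma_1\gamma_2\,s(s+1)+p_1p_2\big)+(-t)(\gamma_1p_1+\gamma_2p_2).$$

Let $\mathcal F_n$ be the following system in the 0-1 variables $u_{i,a},y_{i,a}$, $i\in[n]$, $a\in[m]$. For every $i$ it contains $\sum_au_{i,a}\ge1$. For every $v\in V$, $\tau\in[m]^{\partial v}$ and $O\subseteq\partial v$ with $(-1)^{|O|}\ne\sigma_v$, it contains

$$\sum_{i\in\partial v}(1-u_{i,\tau_i})+\sum_{i\in O}(1-y_{i,\tau_i})+\sum_{i\in\partial v\setminus O}y_{i,\tau_i}\ge1.$$

The system has $\nu=2n^6$ variables and $O(n^{16})$ inequalities. It is infeasible, because choosing one selected copy of each variable would solve (2).

### 5.2 Lower bound for refutations

We evaluate affine forms at $u_{i,a}=\mathbf 1\{\alpha_i=a\}$ and $y_{i,a}=(1-\xi_{i,a})/2$. Each form becomes a matrix $a(\alpha)+b(\xi)$, so its exponential is a nonnegative product. The folding argument in the next lemma comes from [4, 12].

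**Lemma 6.** *Let $s=a(\alpha)+b(\xi)$, where $a,b$ are integer valued and $|a|,|b|\le2^\ell$, $\ell\ge1$. Then $s^2$, $s(s+1)$ and $e^{-s}+s$ have nonnegative rank $O(\ell^2)$.*

**Proof.** For real $A,B$ and $\theta>0$,

$$(A-B)^2-(|A|-|B|)^2=4A^+B^-+4A^-B^+,$$

$$\cosh\theta(A-B)-\cosh\theta(|A|-|B|)=2\sinh(\theta A^+)\sinh(\theta B^-)+2\sinh(\theta A^-)\sinh(\theta B^+).$$

Write $s$ as the difference of an integer function of $\alpha$ and an integer function of $\xi$, both with values in $[0,2^{\ell+2}]$. Replace both by their distances from the midpoint of the interval. This halves the interval and splits off two nonnegative products. After $\ell+2$ steps both functions take values in $\{0,1\}$, and one more step makes them equal. Hence $s^2$ and $\cosh(\theta s)-1$ have nonnegative rank $O(\ell)$.

For $s+\frac12$, one of the two functions takes values in $\mathbb Z+\frac12$. After $\ell+2$ steps the difference is $\pm\frac12$. Hence $s(s+1)=(s+\frac12)^2-\frac14$ also has nonnegative rank $O(\ell)$.

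Let $J=2\ell+2$. Iterating $e^{-s}-1=(e^{-s/2}-1)^2+2(e^{-s/2}-1)$ gives

$$e^{-s}+s=\sum_{i=1}^J2^ie^{-s/2^i}\big(\cosh(s/2^i)-1\big)+\Big[2^J(e^{-s/2^J}-1)+s+1\Big].$$

The sum has nonnegative rank $O(\ell^2)$. With $f=e^{-a/2^J}-1$ and $g=e^{-b/2^J}-1$, the bracket equals

$$(2^Jf+a)+(2^Jg+b)+(1+2^Jfg).$$

The first two summands are nonnegative. The functions $f'=2^{J/2}f$ and $g'=2^{J/2}g$ lie in $[-1,1]$, and the third summand is $\frac12(1+f')(1+g')+\frac12(1-f')(1-g')$. ∎

**Theorem 4.** *Every refutation of $\mathcal F_n$ by rule (8) has encoding length $n^{\Omega(n)}$, and in particular $2^{\Omega(\nu^{1/6})}$.*

**Proof.** Let the refutation have $k$ lines and encoding length $S$. Choose an integer $\Lambda\le2^{S^{O(1)}}$ that is at least $\sum_lc_l$ in every step and exceeds the sum of the absolute coefficients of every form. Put

$$\Theta=8\Lambda^2,\qquad\Gamma=\Theta^{k+1},\qquad\delta_j=\Theta^j/\Gamma,\qquad K_j=\Gamma^{2(k+1-j)},\qquad G_j=e^{-K_j(t_j+\delta_j)}.$$

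For $1\le j\le k$ we have $\Theta/\Gamma\le\delta_j\le1/8$, and $K_j\delta_j$ is an integer that is at least $\Theta\Gamma$. Also $K_i\delta_i\ge3\Lambda K_{i+1}$ for $i<k$, and $\log K_1$ is polynomial in $S$. Each $G_j$ is a nonnegative product bounded by $e^{K_j\Lambda}$.

Call a matrix *cheap* if it is nonnegative and its nonnegative rank is polynomial in $S+n$. Sums and products of boundedly many cheap matrices are cheap. Besides Lemma 6, we use two facts. If $a$ is one of our forms, then $\Lambda-1-a$ is cheap. If a nonnegative product $G$ satisfies $G\le\gamma$, then $\gamma-G$ is cheap: write $G=fg$ with $f\le1$ and $g\le\gamma$, so that $\gamma-G=\gamma(1-f)+f(\gamma-g)$.

The argument below uses polynomially many cheap matrices, all determined by the refutation. Suppose that a linear functional $\Phi$ on matrices is nonnegative on each of them and satisfies $\Phi(1)=1$ and $\Phi(M)\le0$. We prove by induction that

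$$\Phi(G_j)\le1,\qquad j=1,\dots,k.\tag{9}$$

*Axioms.* An axiom is violated on a rectangle of the matrix, possibly empty. The indicators of these rectangles, over all inequalities of $\mathcal F_n$, sum to $M$. The complement of a rectangle is a union of two disjoint rectangles, and $G_j\le1$ on both. Hence $1-G_j+e^{K_j\Lambda}M$ is cheap, which gives (9).

*Derived lines.* Put $\hat a_i=t_i+2\delta_i$ for $i<j$, put $\hat a_j=-t_j$, and let $H_i=e^{-K_i\hat a_i}$. By Lemma 6 with $s=K_i\hat a_i$, each $\hat a_i+H_i$ is cheap. By direct calculation and the induction hypothesis, respectively,

$$\Phi(H_jG_j)=e^{-K_j\delta_j},\qquad\Phi(H_iG_j)\le e^{K_j\Lambda}\Phi(H_i)\le e^{K_j\Lambda-K_i\delta_i}\quad(i<j).\tag{10}$$

Let $i<i'\le j$. Starting from the cheap matrix $(\hat a_i+H_i)(\hat a_{i'}+H_{i'})$ and using the two facts above, we find that

$$\hat a_i\hat a_{i'}+\Lambda H_{i'}+(\Lambda+e^{K_{i'}\Lambda})H_i$$

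is cheap. Multiply by $G_j$ and apply $\Phi$. By (10) and $K_i\delta_i\ge3\Lambda K_{i+1}$, the second and third summands contribute at most $\Lambda e^{-K_j\delta_j}$ and $2e^{-K_j\delta_j}$. Hence

$$\Phi(\hat a_i\hat a_{i'}G_j)\ge-3\Lambda e^{-K_j\delta_j}.$$

If $a,b$ are the corresponding unshifted factors, then $ab=\hat a\hat b-(\hat a-a)\hat b-(\hat b-b)a$, and both shifts lie in $[0,2\delta_{j-1}]$. Therefore

$$\Phi(abG_j)\ge-3\Lambda e^{-K_j\delta_j}-4\Lambda\delta_{j-1}\Phi(G_j).$$

Every other product in (8) is a square or has the form $s(s+1)$. It is cheap by Lemma 6, so it satisfies the same inequality. Summing with the weights $c_l$ gives

$$\Phi(t_jG_j)\ge-3\Lambda^2e^{-K_j\delta_j}-\tfrac12\delta_j\Phi(G_j).$$

Now apply Lemma 6 with $s=-K_j(t_j+\delta_j)$ and multiply by $G_j$. This shows that $1-K_j(t_j+\delta_j)G_j$ is cheap, so $\Phi(t_jG_j)+\delta_j\Phi(G_j)\le1/K_j$. Combining the two bounds,

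$$\tfrac12\delta_j\Phi(G_j)\le\frac1{K_j}+3\Lambda^2e^{-K_j\delta_j}\le\frac2\Gamma\le\tfrac12\delta_j.$$

This proves (9).

Since $t_k=-1$, the matrix $G_k$ is a constant greater than 1. This contradicts (9), so $\Phi$ does not exist. By Farkas' lemma, $\mu M=1+B$, where $\mu>0$ and $B$ is a nonnegative combination of the cheap matrices used above. Thus $M-1/\mu$ has nonnegative rank $(S+n)^{O(1)}$. Theorem 3 gives $S\ge n^{\Omega(n)}$. ∎

**Remark 2.** Add a binary variable $\theta$ to the left-hand side of every inequality of $\mathcal F_n$, and minimize $\theta$. This is a feasible second stage program with value 1. Substituting $\theta=0$ turns a derivation of $\theta\ge1$ into a refutation of $\mathcal F_n$. So Theorem 4 also bounds the work needed to certify this value by such cuts, in any order.

## 6. Conclusion

We showed that a convexifiable second stage that is solvable in polynomial time can require exponentially many inequalities when the first stage variables take three values. With two values, polynomial size suffices. The same argument gave exponential lower bounds for weak monotone linear programming gates with arbitrary real coefficients, and for the encoding length of refutations that combine Lovász–Schrijver and split cuts.

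We have not optimized the exponents. Our proofs leave open whether Theorem 1 extends to semidefinite equivalents, and whether Theorem 4 holds when only the number of lines is counted.
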